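# Learning Depth-2 ReLU Networks with Biases and Arbitrary Weight Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial time algorithms for learning a network $f(x)=a^\top\sigma(W^\top x+b)$ with ReLU activations from Gaussian samples, with no rank or conditioning assumption on $W$. The algorithm of Awasthi, Tang and Vijayaraghavan needs the $\ell$-th tensor powers of the columns of $W$ to be robustly independent for a constant $\ell$. We prove their conclusions under a weaker deterministic condition. This condition holds for *every* matrix $W$ and every sign pattern of $a$ once the biases alone receive an inverse polynomial random perturbation, provided the biases are $O(\sqrt{\log(md/\varepsilon)})$ in magnitude. For perturbed biases of any size we obtain quasipolynomial time. Our algorithms work with Hermite coefficients of polynomially large order, which we show can be estimated against any tensor train in polynomial time.

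## 1 Introduction

A basic goal of learning theory is to determine which neural networks can be learned in polynomial time. We study depth-2 networks

$$f(x)=\sum_{i=1}^m a_i\,\sigma(w_i^\top x+b_i),\qquad \sigma(t)=\max(t,0).$$

Given labeled samples with $x\sim\mathcal N(0,I_d)$, we want a small network that is close to $f$ in $L_2$. We also want estimates of the parameters of $f$.

Some assumption is needed. Correlational statistical query algorithms face superpolynomial lower bounds [DKKZ20]. With polynomially small label noise, the problem is hard under lattice assumptions [LZZ24].

For networks with biases, the strongest polynomial time guarantee we know is due to Awasthi, Tang and Vijayaraghavan [ATV21]. Their running time is polynomial in $d^\ell$ and in $1/s_m(W^{\odot\ell})$, where $s_m(W^{\odot\ell})$ is the least singular value of the matrix with columns $w_i^{\otimes\ell}$. This value is zero for every $\ell$ if two units share a direction. It is also zero if more than $\ell+1$ directions lie in a plane. Recent algorithms avoid conditioning assumptions, but they require zero biases and either positive output weights [Zhe26, DDWZ26] or a constant number of negative ones [LY27]. This leaves the following question.

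*Can networks with biases and output weights of both signs be learned in polynomial time when the weight matrix is arbitrary?*

We show that they can, if the $m$ biases are slightly perturbed and are not extremely large (Theorem 3.1). An adversary chooses $W$ and $a$, and neither is perturbed. The algorithm outputs at most $m+2$ units and recovers the parameters up to the unavoidable signs. This follows from a deterministic theorem (Theorem 3.3), which contains the main theorem of [ATV21] as a special case (Corollary 3.4). For biases in the same range, it also removes the restriction on the width from their smoothed analysis (Corollary 3.5).

**Conceptual and technical challenges with arbitrary weights.** Tensors of constant order do not determine an arbitrary $W$. We therefore use Hermite coefficients of order up to $n=\mathrm{poly}(m,1/\varepsilon,\dots)$. For $k=1,\dots,n$ we maintain a subspace of dimension at most $m$ that nearly contains the tensors $w_i^{\otimes k}$. Three difficulties arise.

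First, the known implicit estimators for a coefficient of order $n$ cost $2^{O(n)}$. The algorithms for positive networks stop at logarithmic order and then localize the input distribution, which preserves positivity. With biases there is no positivity to preserve, since the sign of a unit's contribution oscillates with the order. We instead give an estimator whose cost is polynomial in $n$ (Theorem 3.7).

Second, units can cancel. Random biases make cancellation unlikely on any fixed subspace. However, the subspaces found by the algorithm depend on those same biases. Our deterministic condition refers only to the true network, so this dependence does not enter its verification.

Third, the condition lets errors grow by a polynomial factor from one order to the next. We counter this with an operation that squares the error of the current subspaces without using any samples (Lemma 4.1).

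Section 2 discusses related work and Section 3 states the results. Section 4 finds the directions, given access to the Hermite coefficients. Section 5 provides that access from samples and recovers the remaining parameters. Section 6 contains the smoothed analysis.

### 1.1 Model Setup and Preliminaries

The $w_i$ are unit vectors. For $B\ge1$, the network is *$B$-bounded* if $|a_i|,|b_i|\le B$ for all $i$. Samples $(x,y)$ satisfy $\mathbb E[y\mid x]=f(x)$ and $\mathbb E(y-f(x))^4\le B^4$, which includes noiseless labels. Put $\Lambda=4mB^2$. For a $B$-bounded network, $\mathbb Ey^4\le\Lambda^4$, and the $L_2$ norms of the $m$ terms of $f$ sum to at most $\Lambda$.

The parameters $\varepsilon,\delta,\tau,\Delta$ lie in $(0,1]$, and each algorithm is given the numerical parameters in its theorem. Every $\mathrm{poly}(\cdot)$ has absolute degree. As in [Zhe26, LY27], we count real arithmetic operations, including elementary functions, Gaussian draws and eigendecompositions.

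Since $\sigma(z)-\sigma(-z)=z$, we compare units up to sign:

$$\mathrm{dist}\big((u,t),(w,b)\big)=\min_{\xi=\pm1}\big(\|u-\xi w\|+|t-\xi b|\big).$$

A unit is *$\Delta$-isolated* if its distance to every other unit is at least $\Delta$. Parallel units with different biases can be isolated.

**Definition 1.1.** An algorithm *$(\varepsilon,\beta)$-learns* $f$ if it outputs a ReLU network $\tilde f$ with at most $m+2$ hidden units such that:

1. $\mathbb E(f-\tilde f)^2\le\varepsilon^2$.
2. The units $i$ with $|b_i|\le\beta$ and $|a_i|\ge\varepsilon$ are matched to distinct units $(\tilde a,\tilde w,\tilde b)$ of $\tilde f$, with $|\tilde a-a_i|+\mathrm{dist}((\tilde w,\tilde b),(w_i,b_i))\le\varepsilon$.

We write $\beta_0=1+2\sqrt{\log(4m\Lambda/\varepsilon)}$. Units whose bias exceeds $\beta_0$ in magnitude are essentially affine. Note that $e^{\beta_0^2}\le\mathrm{poly}(m,B,1/\varepsilon)$.

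**Hermite polynomials and Hermite coefficients.** Let $\varphi$ be the standard normal density. Let $h_j=He_j/\sqrt{j!}$ and $g_j=h_j\varphi$. The normalized Hermite coefficient of order $n$ is

$$T_n=\frac{\mathbb E[f(x)He_n(x)]}{\sqrt{n!}}=\sum_{i=1}^m\lambda_{i,n}w_i^{\otimes n},\qquad \lambda_{i,n}=a_i\,\mathbb E_{z\sim\mathcal N(0,1)}[\sigma(z+b_i)h_n(z)].\tag{1}$$

For a $B$-bounded network, $\sum_i|\lambda_{i,n}|\le\Lambda$. By [ATV21, Lemma 3.5],

$$\lambda_{i,n}=\frac{(-1)^n a_i\,g_{n-2}(b_i)}{\sqrt{n(n-1)}}\qquad(n\ge2).\tag{2}$$

We use the classical identities $g_j'=-\sqrt{j+1}\,g_{j+1}$ and $g_j''(t)+tg_j'(t)+(j+1)g_j(t)=0$. Cramér's inequality gives $|g_j|\le1$. The next fact is a form of the separation of roots lemma in [ATV21].

**Fact 1.2.** $\max\{|g_j(t)|,|g_{j+1}(t)|\}\ge\varphi(t)/\sqrt{(j+1)(2+|t|)}$.

**Tensor trains.** Tensors carry the Frobenius norm. For a tensor $P$ of order $n$ we write $P(v)=\langle P,v^{\otimes n}\rangle$. We write $T(\cdot,q)$ for the contraction of the last modes of $T$ with $q$.

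A *train of rank at most $D$* is a representation $P_{i_1\dots i_n}=A_1(i_1)\cdots A_n(i_n)$ by matrices with at most $D$ rows and columns. The following operations on trains take time $\mathrm{poly}(n,d,D)$ [Ose11]: sums, tensor products, inner products, applying a matrix or vector to a mode, and the SVD of the unfolding that separates the first $k$ modes from the rest. Ranks add under sums. The rank of a tensor product is at most the larger of the two ranks.

**Fact 1.3 (Rounding).** Given $\zeta\in(0,1)$ and a train $R$ of order $n$ with $\|R\|\le1$, one can compute in polynomial time a train $R'$ of rank at most $\zeta^{-2}$ such that $\|R'\|\le\|R\|$ and $|R'(w)-R(w)|\le n\zeta$ for all unit $w$.

Both facts are proved in Appendix A.

## 2 Related Work

Polynomial time algorithms for well-conditioned networks without biases appear in [GLM18, BJW19]. The work [JSA15] allows biases for certain other activations, and [ATV21] allows them for ReLU. Without conditioning, the algorithms of [CKM21, CDG+23, DK24] learn bias-free networks in time at least exponential in the width. The work [DLB25] covers biases for a fixed network as the dimension grows. Smoothed learning is hard at depth three when the output has an activation [DSV23].

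The closest work in technique concerns positive bias-free networks. Implicit moment estimation through nested subspaces was developed in [LL22, DK25]. Zheng [Zhe26] and Diakonikolas, Diakonikolas, Wang and Zarifis [DDWZ26] combined it with localization to obtain fully polynomial algorithms. Liu and Yan [LY27] allow $r$ negative weights at cost $2^{O((r+1)^3)}(2/\varepsilon)^{O((r+1)^2)}\mathrm{poly}(d,m)$. None of these three papers allows biases, and [Zhe26] lists biases and signed weights as open directions.

We take several ingredients from this line of work:

- nested compression and the complex Gaussian representation of Hermite polynomials;
- the sequential decoder of [Zhe26], in the form used in [LY27];
- from [LY27], the use of a few unrestricted tensor modes, and the idea of reading a coefficient from a change of slope.

Our analysis of the decoder applies to any tensor with inverse polynomial overlap, and its accuracy improves with the order. It is in the spirit of the measurement arguments of [BH13].

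Four other ideas have classical sources. Lemma 4.1 is modeled on the tangent space to the tensor train manifold [HRS12]. The greedy decomposition in Section 5.1 is an energy argument in the style of [FK99]. Lemma 6.1 is an elementary relative of Wegner's estimate [Weg81]. Section 6.3 adds noise to control adaptivity, as in [DFH+15].

## 3 Main Results

Our first result makes no assumption on $W$.

**Theorem 3.1 (Perturbed biases).** Let $w_1,\dots,w_m$ be arbitrary unit vectors, let $1/B\le|a_i|\le B$, and let $\beta\le B$. Let $b_1,\dots,b_m$ be independent, with densities bounded by $1/\tau$. There is an algorithm with time and sample complexity

$$\mathrm{poly}\big(m,d,B,e^{\beta^2},1/\varepsilon,1/\tau,1/\delta\big)$$

such that the probability that $\|b\|_\infty\le\beta$ and the algorithm fails to $(\varepsilon,\beta)$-learn $f$ is at most $\delta$.

For example, an adversary may choose all the parameters, after which each bias is moved by an independent uniform amount in $[-\tau,\tau]$. The running time is polynomial when $\beta\le C\sqrt{\log(mdB/\varepsilon)}$, for any constant $C$. This includes the range of biases in which [ATV21] recovers parameters.

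The theorem rests on a deterministic condition. It asks that each $w_i^{\otimes k}$ can be approximated by contracting a Hermite coefficient with a tensor built from the true directions.

**Definition 3.2 (Visibility).** A set $G\subseteq[m]$ is *$(\ell,n,\gamma)$-visible* if the following holds for every $i\in G$ and $1\le k\le n$. There are $r\in\{0,\dots,k\}$ and tensors $q_j$ of order $\ell$, for $j\in G$, with $\sum_j\|q_j\|\le\gamma^{-5}$ and

$$\big\|T_{k+\ell+r}(\cdot,q)-w_i^{\otimes k}\big\|\le\gamma,\qquad\text{where } q=\sum_{j\in G}q_j\otimes w_j^{\otimes r}.$$

When $\ell=0$ the $q_j$ are scalars. The definition does not require linear independence at any order.

**Theorem 3.3 (Deterministic guarantee).** For $\beta\ge\beta_0$ there is an explicit $n\le\mathrm{poly}(m,B,\beta,1/\varepsilon,1/\Delta)$ with the following property. Let $f$ be $B$-bounded, and let $G$ be $(\ell,n,\gamma)$-visible with $\gamma\le1/(100n^2\Lambda)$. Suppose every unit with $|b_i|\le\beta$ lies in $G$ and is $\Delta$-isolated. Then $f$ can be $(\varepsilon,\beta)$-learned with probability at least $1-\delta$, with time and sample complexity

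$$\mathrm{poly}\big(m,d^{\ell+1},\ell,B,e^{\beta^2},1/\varepsilon,1/\Delta,1/\gamma,\log(2/\delta)\big).$$

The hypothesis of [ATV21] implies these conditions, whatever the sizes of the biases.

**Corollary 3.4.** Let $f$ be $B$-bounded with $|a_i|\ge1/B$ for all $i$. Let $\ell\ge1$ and $\beta\ge\beta_0$. Suppose that for each $i$ with $|b_i|\le\beta$, the tensor $w_i^{\otimes\ell}$ has distance at least $s$ from $\mathrm{span}\{w_j^{\otimes\ell}:j\ne i\}$. Then $f$ can be $(\varepsilon,\beta)$-learned with probability at least $1-\delta$ in time $\mathrm{poly}(m,d^\ell,\ell,B,e^{\beta^2},1/\varepsilon,1/s,\log(2/\delta))$.

One may always take $s=s_m(W^{\odot\ell})$. Running the algorithm with accuracy $\varepsilon/(mB)$ then gives the main theorem of [ATV21] (their Theorem 3.2).

The smoothed analysis in [ATV21] perturbs all of $W$. It requires $m\le0.99\binom{d+\ell-1}{\ell}$, and the exponent of $d/\tau$ in its running time grows with $\ell$. In that model we allow every width, with absolute exponents.

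**Corollary 3.5 (Perturbed weights).** Let $d\ge2$, $1/B\le|a_i|\le B$, $|b_i|\le\beta\le B$ and $\|v_i\|\le1$. Let $\hat w_i\sim\mathcal N(v_i,\tau^2I/d)$ independently, and let $f=\sum_ia_i\sigma(\hat w_i^\top x+b_i)$. There is an algorithm with the complexity in Theorem 3.1 such that the probability that all $\|\hat w_i\|\in[1/2,2]$ and the algorithm fails to $(\varepsilon,2\beta)$-learn $f$ is at most $\delta$. Parameter recovery here refers to the network rescaled to have unit weight vectors.

In quasipolynomial time we can drop both the restriction to moderate biases and the lower bound on $|a_i|$.

**Theorem 3.6 (Perturbed biases of any size).** Let the $w_i$ be arbitrary unit vectors and let $|a_i|\le B$. Let the $b_i$ be independent, with densities bounded by $1/\tau$. Put $N=2mdB/(\varepsilon\tau\delta)$. There is an algorithm running in time $N^{O(\log N)}$ such that the probability that $\|b\|_\infty\le B$ and the algorithm fails to $(\varepsilon,\beta_0)$-learn $f$ is at most $\delta$.

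All these results rely on the following estimator.

**Theorem 3.7 (Coefficients of polynomial order).** Let $f$ be any $B$-bounded network and let $\eta\in(0,1]$. Given a train $P$ of order $n$ and rank $D$ with $\|P\|\le1$, one can estimate $\langle T_n,P\rangle$ to within $\eta$ with probability at least $1-\delta$. The time and sample complexity are $\mathrm{poly}(n,d,D,\Lambda,1/\eta,\log(2/\delta))$.

## 4 Algorithm and Analysis Given the Hermite Coefficients

In this section we assume Theorem 3.7 and find the directions of a visible set. Each call to the estimator uses fresh samples.

A *chain* of length $n$ is a sequence of subspaces $V_0=\mathbb R$ and $V_k\subseteq V_{k-1}\otimes\mathbb R^d$, for $k\le n$. Its *width* is the largest of their dimensions. We store an orthonormal basis of $V_k$ by its coordinates in the product basis of $V_{k-1}\otimes\mathbb R^d$. Each basis vector is then a train of rank at most the width.

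Let $\Pi_k$ be the orthogonal projector onto $V_k$. For a unit vector $w$, put

$$\mathrm{err}^V_k(w)=\|w^{\otimes k}-\Pi_kw^{\otimes k}\|,\qquad e_j(w)=(\Pi_{j-1}\otimes I-\Pi_j)\,w^{\otimes j}.$$

Telescoping gives

$$w^{\otimes k}-\Pi_kw^{\otimes k}=\sum_{j=1}^ke_j(w)\otimes w^{\otimes(k-j)}.\tag{3}$$

The vector $e_j(w)$ lies in $E_j$, the orthogonal complement of $V_j$ in $V_{j-1}\otimes\mathbb R^d$. Because the chain is nested, the spaces $E_j\otimes(\mathbb R^d)^{\otimes(k-j)}$ are mutually orthogonal. Hence $\mathrm{err}^V_k(w)^2=\sum_{j\le k}\|e_j(w)\|^2$, which is nondecreasing in $k$.

**Lemma 4.1 (Squaring the error).** Given a chain $V$ of length $k-1$ and width $D$, one can compute in polynomial time a chain $U$ of length $k$ and width at most $kdD^2$ such that

$$\mathrm{err}^U_k(w)\le\mathrm{err}^V_{k-1}(w)^2\qquad\text{for every unit } w.$$

*Proof.* Put $U_0=\mathbb R$ and, for $1\le r\le k$,

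$$U_r=\sum_{j=1}^rV_{j-1}\otimes\mathbb R^d\otimes V_{r-j}.$$

We first check that $U_r\subseteq U_{r-1}\otimes\mathbb R^d$. For a summand with $j<r$, this follows from $V_{r-j}\subseteq V_{r-j-1}\otimes\mathbb R^d$. For $j=r$, it follows from $V_{r-1}\subseteq U_{r-1}$. Each $U_r$ is spanned by at most $kdD^2$ trains of rank at most $D$. So Gram–Schmidt computes the chain in polynomial time.

By (3) at order $k-1$,

$$w^{\otimes k}=\big(\Pi_{k-1}w^{\otimes(k-1)}\big)\otimes w+\sum_{j=1}^{k-1}e_j(w)\otimes w^{\otimes(k-j)}.$$

Replacing each factor $w^{\otimes(k-j)}$ in the sum by its projection onto $V_{k-j}$ gives an element of $U_k$. The changes for different $j$ are orthogonal. Their total squared norm is therefore

$$\sum_{j=1}^{k-1}\|e_j(w)\|^2\,\mathrm{err}^V_{k-j}(w)^2\le\mathrm{err}^V_{k-1}(w)^4.\qquad\blacksquare$$

**Algorithm 1: compute a chain for the visible directions.** Start from $V_0=\mathbb R$. For $k=1,\dots,n$:

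1. Apply Lemma 4.1 three times in succession, starting from $V_0,\dots,V_{k-1}$. Call the result $U$.
2. Let $M_k$ have a row for each basis vector $p$ of $V_{k-1}\otimes\mathbb R^d$. Let it have a column for each $r\in\{0,\dots,k\}$ and each basis vector $q$ of $(\mathbb R^d)^{\otimes\ell}\otimes U_r$. Its entries are $\langle T_{k+\ell+r},p\otimes q\rangle$.
3. Use Theorem 3.7 to compute $\tilde M_k$ with $\|\tilde M_k-M_k\|_{\mathrm{op}}\le\gamma^6/2$.
4. Let $V_k$ be spanned by the $m$ leading left singular vectors of $\tilde M_k$, or by all of them if there are fewer.

The chain $V$ has width at most $m$, and $U$ is rebuilt from $V$ in each round. So all the matrices and trains have polynomial size.

**Lemma 4.2.** Let $G$ be $(\ell,n,\gamma)$-visible with $\gamma\le1/(100n^2\Lambda)$. If the estimates in step 3 succeed, then $\mathrm{err}^V_n(w_i)\le3\gamma\sqrt n\le1/2$ for every $i\in G$.

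*Proof.* We show by induction on $k$ that $\|e_k(w_i)\|\le3\gamma$ for all $i\in G$. Consider round $k$. The induction hypothesis and Lemma 4.1 give $\mathrm{err}^U_r(w_j)\le(3\gamma\sqrt n)^8$ for all $j\in G$ and $r\le k$.

Fix $i\in G$ and take $r$ and $q$ from Definition 3.2. Form $\tilde q$ from $q$ by projecting each factor $w_j^{\otimes r}$ onto $U_r$. Then $\|\tilde q\|\le\gamma^{-5}$ and

$$\|T_{k+\ell+r}(\cdot,q-\tilde q)\|\le\Lambda\gamma^{-5}(3\gamma\sqrt n)^8=6561\,\Lambda n^4\gamma^3\le\gamma.$$

So $T_{k+\ell+r}(\cdot,\tilde q)$ is within $2\gamma$ of $w_i^{\otimes k}$.

By (1), the columns of $M_k$ lie in the span of the projections of the $m$ tensors $w_j^{\otimes k}$. Hence the $(m+1)$-st singular value of $\tilde M_k$ is at most $\gamma^6/2$. The projector $Q=\Pi_{k-1}\otimes I-\Pi_k$ therefore satisfies $\|QM_k\|_{\mathrm{op}}\le\gamma^6$. It follows that

$$\|e_k(w_i)\|=\|Qw_i^{\otimes k}\|\le2\gamma+\|QM_k\tilde q\|\le3\gamma.\qquad\blacksquare$$

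Next we turn a tensor into a direction. The following lemma is used again in Section 5.1.

**Lemma 4.3 (Decoding).** There is a randomized polynomial time procedure that takes a unit train $R$ of order $n$ and returns a unit vector $u$. For each unit $w$ with $|R(w)|\ge\eta$, with probability at least $\eta^2/8$,

$$1-\langle u,w\rangle^2\le\frac{240\log(2/\eta)}{n}.$$

*Proof.* For $t=1,\dots,n$, contract the first $t-1$ modes of $R$ with the vectors $z_1,\dots,z_{t-1}$ drawn so far. View the result as a $d\times d^{n-t}$ matrix $C_t$, which is almost surely nonzero. Put $\rho_t=C_tC_t^\top/\|C_t\|^2$, and let $u_t$ be a leading unit eigenvector of $\rho_t$. Draw $z_t$ with density $z^\top\rho_tz$ relative to $\mathcal N(0,I)$. At the end, return $u_t$ for a uniformly random $t$.

To draw $z_t$, pick an eigenvector of $\rho_t$ with probability equal to its eigenvalue. Use a $\chi_3$ variable with a random sign in that direction, and standard Gaussians in the others.

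*A single step.* Fix $t$ and drop the subscript. For a standard Gaussian $z$, put

$$\mathcal A=\mathbb E\big[\sqrt{z^\top\rho z}\,|w^\top z|\big],\qquad E=ww^\top-\rho,\qquad Z=z^\top Ez.$$

Factoring $Z$ as a difference of two squares and applying Cauchy–Schwarz gives

$$(\mathbb E|Z|)^2\le(2-2\mathcal A)(2+2\mathcal A)\le8(1-\mathcal A).$$

Since $\mathrm{tr}\,E=0$, we have $\mathbb EZ^2=2\|E\|^2$ and $\mathbb EZ^4=12\|E\|^4+48\,\mathrm{tr}\,E^4\le15(\mathbb EZ^2)^2$. Hölder's inequality then gives $\mathbb EZ^2\le15(\mathbb E|Z|)^2$. Also $\|uu^\top-\rho\|\le\|E\|$, because $u$ maximizes $u^\top\rho u$. Combining these bounds,

$$1-\langle u,w\rangle^2=\tfrac12\|uu^\top-ww^\top\|^2\le2\|E\|^2\le120(1-\mathcal A).\tag{4}$$

*All steps.* Now let $\mathbb E$ refer to independent standard Gaussians $z_1,\dots,z_n$. Put

$$X=\prod_t\sqrt{z_t^\top\rho_tz_t}=|\langle R,z_1\otimes\dots\otimes z_n\rangle|,\qquad Y=\prod_t|w^\top z_t|.$$

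The procedure's draws have joint density $X^2$. We have $\mathbb EY^2=1$ and $\mathbb E[XY]\ge|R(w)|\ge\eta$.

Let $s_t=1-\langle u_t,w\rangle^2$ and $S=\sum_ts_t$. Each $s_t$ depends only on $z_1,\dots,z_{t-1}$. By (4), the conditional expectation of the $t$-th factor of $XY$ is at most $e^{-s_t/120}$. Integrating out $z_n,\dots,z_1$ in turn gives $\mathbb E[XYe^{S/120}]\le1$.

Let $\mathcal E$ be the event $S\le120\log(2/\eta)$. Its complement contributes at most $\eta/2$ to $\mathbb E[XY]$. Thus

$$\eta/2\le\mathbb E[XY\mathbf 1_{\mathcal E}]\le\mathbb E[X^2\mathbf 1_{\mathcal E}]^{1/2}.$$

So the procedure lands in $\mathcal E$ with probability at least $\eta^2/4$. At least half of the indices $t$ satisfy $s_t\le2S/n$, which proves the lemma. $\blacksquare$

**Corollary 4.4.** Let $V\subseteq(\mathbb R^d)^{\otimes n}$ be given by an orthonormal basis of at most $m$ trains. Suppose $n\ge1920\log(4\sqrt m)/\omega^2$. In time polynomial in the input size, $m$ and $\log(2/\delta)$, one can compute a list of unit vectors with the following property. With probability at least $1-\delta$, for every $i$ such that $w_i^{\otimes n}$ is within $1/2$ of $V$, the list contains a vector within $\omega/2$ of $\pm w_i$.

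*Proof.* For each such $i$, some basis vector $R$ has $|R(w_i)|\ge1/(2\sqrt m)$. Run Lemma 4.3 on each basis vector $\lceil32m\log(2m/\delta)\rceil$ times. The claim follows from $\min_\pm\|u\mp w\|^2\le2(1-\langle u,w\rangle^2)$ and a union bound. $\blacksquare$

## 5 Finite Sample Analysis

### 5.1 Estimating the Hermite Coefficients

For a unit vector $u$, let $A_u=(I+uu^\top)/2$. We first handle tensors that have been damped by $A_u$ in every mode.

**Lemma 5.1.** Given a unit vector $u$ and a train $R$ of order $n$ with $\|R\|\le1$, one can estimate $\langle T_n,A_u^{\otimes n}R\rangle$ to within $\eta$ with probability at least $1-\delta$. This takes $\mathrm{poly}(\Lambda/\eta)\log(2/\delta)$ samples and polynomial time per sample.

*Proof.* For the analysis, take $u$ to be the first coordinate vector and write $x=(x_1,x')$. Expand $R(v)=\sum_{|\mu|=n}c_\mu v^\mu$, with multi-indices $\mu=(\mu_1,\mu')$. Then $\sum_\mu\mu!\,c_\mu^2=n!\,\|\mathrm{Sym}\,R\|^2\le n!$. For an independent standard Gaussian $z$, define

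$$\Psi(x,z)=\frac1{\sqrt{n!}}\sum_\mu c_\mu\,He_{\mu_1}(x_1)\Big(\frac{x'+\mathrm iz'}2\Big)^{\mu'}.$$

Since $\mathbb E_z(x_j+\mathrm iz_j)^r=He_r(x_j)$, we have $\mathbb E[y\,\mathrm{Re}\,\Psi]=\langle T_n,A_u^{\otimes n}R\rangle$. The summands are orthogonal, and $\mathbb E|x_j+\mathrm iz_j|^{2r}=2^rr!$. Hence

$$\mathbb E|\Psi|^2=\frac1{n!}\sum_\mu\mu!\,c_\mu^2\,2^{-|\mu'|}\le1.$$

To evaluate $\Psi$, use the train to expand the univariate polynomial

$$t\mapsto R\big(tu+(I-uu^\top)(x+\mathrm iz)/2\big).$$

Then replace each $t^j$ by $He_j(u^\top x)/\sqrt{n!}$.

Finally, clip $y$ at magnitude $2\Lambda^2/\eta$. Since $\mathbb Ey^4\le\Lambda^4$, this changes $y$ by at most $\eta/2$ in $L_2$, and so it changes the mean by at most $\eta/2$. The clipped product has variance at most $4\Lambda^4/\eta^2$. A median of means completes the estimate. $\blacksquare$

We now approximate an arbitrary train by a sum of damped trains. The approximation only needs to be accurate when evaluated at the directions $w_i$.

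*Proof of Theorem 3.7.* Set

$$\theta=\frac{\eta}{60\Lambda},\qquad p=\frac{\theta^4}{8}\Big(\frac\theta2\Big)^{240},\qquad H=\Big\lceil\frac1{p\theta}\Big\rceil,\qquad\zeta=\frac{\eta}{3Hn\Lambda}.$$

Start from $R_0=P$. For $t=0,\dots,H-1$, apply Lemma 4.3 to $R_t/\|R_t\|$ to obtain $u_t$. If $R_t=0$, take any unit vector. Write $S_t=A_{u_t}^{\otimes n}$. Let $R_{t+1}$ be the result of rounding $R_t-S_tR_t$ by Fact 1.3 with parameter $\zeta$. All ranks remain polynomial.

Since $0\prec S_t\preceq I$,

$$\|R_{t+1}\|^2\le\|R_t\|^2-\langle R_t,S_tR_t\rangle.$$

Fix a unit vector $w$. Using $A_u^{-1}=2I-uu^\top$ and Cauchy–Schwarz,

$$R_t(w)^2\le\langle R_t,S_tR_t\rangle\,\big(2-\langle u_t,w\rangle^2\big)^n\le\langle R_t,S_tR_t\rangle\,e^{n(1-\langle u_t,w\rangle^2)}.$$

Suppose $|R_t(w)|\ge\theta$. By Lemma 4.3, the exponential is at most $(2/\theta)^{240}$ with probability at least $\theta^2/8$. So $\|R_t\|^2$ decreases by at least $p$ in conditional expectation. The total decrease is at most $1$, which gives

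$$\sum_{t<H}\Pr\big[|R_t(w)|\ge\theta\big]\le1/p.$$

Choose $t^*$ uniformly from $\{0,\dots,H-1\}$. Since $|R_t(w)|\le1$, we get $\mathbb E|R_{t^*}(w)|\le2\theta$. Applying this to each $w_i$ and using (1) gives $\mathbb E|\langle T_n,R_{t^*}\rangle|\le2\theta\Lambda$. By Markov's inequality, $|\langle T_n,R_{t^*}\rangle|\le\eta/3$ with probability at least $9/10$.

By (1) and Fact 1.3, each rounding changes the inner product with $T_n$ by at most $n\zeta\Lambda$. Therefore

$$\Big|\langle T_n,P\rangle-\sum_{t<t^*}\langle T_n,S_tR_t\rangle-\langle T_n,R_{t^*}\rangle\Big|\le\eta/3.$$

Estimate each term of the sum by Lemma 5.1, with error $\eta/(3H)$ and failure probability $1/(10H)$. The sum of these estimates is within $\eta$ of $\langle T_n,P\rangle$ with probability at least $4/5$. Return the median of $O(\log(2/\delta))$ independent runs. $\blacksquare$

### 5.2 Recovering the Parameters from a List of Directions

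Fix $\beta\ge\beta_0$ and set

$$\alpha=\min\Big\{\frac\Delta8,\frac{\varepsilon}{20\Lambda\beta}\Big\},\qquad s=\frac{\alpha^2}{\Lambda(\beta+4)},\qquad\omega=\frac{s\alpha}{2B}.\tag{5}$$

For a unit vector $u$ and $|t|\le\beta+1$, let $\psi(z)=e^{-(z+t)^2/(2s^2)}$ and

$$J(u,t)=\mathbb E\Big[y\,\frac{\psi''(u^\top x)}{\varphi(u^\top x)}\Big].$$

This measures the change in the slope of $f$ across the hyperplane $u^\top x+t=0$. Since $z^2\le2t^2+2(z+t)^2$ and $s\le1/2$, we have $|\psi''/\varphi|\le3s^{-2}e^{t^2}$. So $J$ can be estimated to within $\alpha$ from $\mathrm{poly}(\Lambda,e^{\beta^2},1/\alpha)\log(2/\delta)$ samples.

**Claim 5.2.** We have $J(u,t)=\sum_ja_jK_j$ with $K_j\in[0,1]$. Let $d_j=\mathrm{dist}((u,t),(w_j,b_j))$. Then $K_jd_j\le\alpha^2/\Lambda$. If $d_j\le\omega$, then $K_j\ge1-\alpha/B$.

*Proof.* Put $\rho=\langle u,w_j\rangle$ and $v=1-\rho^2+\rho^2s^2\in[s^2,1]$. Consider the function $z\mapsto\mathbb E[\sigma(w_j^\top x+b_j)\mid u^\top x=z]$. Its second derivative is $\rho^2$ times the $\mathcal N(0,1-\rho^2)$ density at $\rho z+b_j$, interpreted as a point mass if $|\rho|=1$. Two integrations by parts and a Gaussian convolution give

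$$K_j=\rho^2\frac s{\sqrt v}\,e^{-\chi^2/2},\qquad\text{where }\chi=\frac{|b_j-\rho t|}{\sqrt v}.$$

This expression is unchanged when $(w_j,b_j)$ is negated.

For the first bound, assume $\rho\ge0$. Then $\|u-w_j\|\le\sqrt{2v}$ and $|t-b_j|\le(\chi+|t|)\sqrt v$. Thus

$$K_jd_j\le s(\sqrt2+|t|+\chi)e^{-\chi^2/2}\le s(3+|t|)\le\alpha^2/\Lambda.$$

For the second bound, assume $\|u-w_j\|+|t-b_j|\le\omega$. Then $1-\rho^2\le\omega^2$, $v\le s^2+\omega^2$ and $|b_j-\rho t|\le2\omega$. Hence

$$K_j\ge(1-\omega^2)\Big(1-\frac{\omega^2}{2s^2}\Big)\Big(1-\frac{2\omega^2}{s^2}\Big)\ge1-\frac{4\omega^2}{s^2}\ge1-\frac\alpha B.\qquad\blacksquare$$

**Algorithm 2: recover a network from a list $\mathcal L$.**

1. The *candidates* are the pairs $(u,t)$ with $u\in\mathcal L$ and $t\in\omega\mathbb Z\cap[-\beta-1,\beta+1]$. For each candidate, compute $\tilde J$ with $|\tilde J-J|\le\alpha$.
2. Scan the candidates in decreasing order of $|\tilde J|$. Select a candidate if $|\tilde J|>2\alpha$ and its distance to each previously selected candidate is at least $2\alpha$.
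3. Let $f_0(x)=\sum\tilde J(u,t)\,\sigma(u^\top x+t)$, summed over the selected candidates.
4. Estimate the affine function $x'\mapsto\mathbb E[y-f_0(x)]+\langle\mathbb E[(y-f_0(x))x],x'\rangle$ to $L_2$ error $\varepsilon/2$. Add it to $f_0$ as two units, using $z=\sigma(z)-\sigma(-z)$ as in [ATV21].

**Lemma 5.3.** Let $f$ be $B$-bounded, and suppose every unit with $|b_i|\le\beta$ is $\Delta$-isolated. Suppose that for each such unit with $|a_i|>5\alpha$, the list $\mathcal L$ contains a vector within $\omega/2$ of $\pm w_i$. If its estimates succeed, Algorithm 2 $(\varepsilon,\beta)$-learns $f$.

*Proof.* By Claim 5.2, the units at distance at least $\alpha$ from a candidate contribute at most $\alpha$ in total to $|J|$. A selected candidate has $|J|>\alpha$, so we can assign it to a unit at distance less than $\alpha$. By step 2, no two selected candidates are assigned to the same unit. Hence $f_0$ has at most $m$ units.

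Suppose $|b_i|\le\beta$. Any candidate within $3\alpha$ of unit $i$ is more than $\alpha$ from all the other units. For such a candidate,

$$|\tilde J-a_iK_i|\le2\alpha.\tag{6}$$

We now compare each unit with the candidate assigned to it, if there is one, up to affine functions.

*Case 1: $|b_i|\le\beta$ and $|a_i|>5\alpha$.* Some candidate is within $\omega\le\alpha$ of unit $i$. It has $|\tilde J|\ge|a_i|-3\alpha>2\alpha$. Either it is selected, or a selected candidate within $2\alpha$ of it has $|\tilde J|$ at least as large. In both cases a selected candidate with $|\tilde J|\ge|a_i|-3\alpha$ lies within $3\alpha$ of unit $i$. That candidate must be assigned to $i$.

By (6), its value $\tilde J$ has the sign of $a_i$ and satisfies $|\tilde J|\le|a_i|+2\alpha$. Thus $|\tilde J-a_i|\le3\alpha$, and the parameter error is at most $4\alpha\le\varepsilon$. Up to an affine function, the two terms differ by at most $B\alpha+3\alpha(\beta+2)$ in $L_2$.

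*Case 2: $|b_i|\le\beta$ and $|a_i|\le5\alpha$.* An assigned candidate has $|\tilde J|\le7\alpha$ by (6). The two terms have total norm at most $12\alpha(\beta+2)$.

*Case 3: $|b_i|>\beta$.* For $z\sim\mathcal N(0,1)$ we have $\mathbb E\,\sigma(z-|b|)^2\le e^{-b^2/2}$. So $\sigma(z+b)$ is within $e^{-b^2/4}$ of an affine function. An assigned candidate has $|t|\ge\beta-1$ and $|\tilde J|\le\Lambda$. The two terms therefore contribute at most $2\Lambda e^{-(\beta-1)^2/4}$.

In each case the contribution is at most $\varepsilon/(2m)$. So $f-f_0$ is within $\varepsilon/2$ of its projection onto the affine functions, which step 4 estimates. Since $\varepsilon>5\alpha$, Case 1 covers every unit that Definition 1.1 requires us to recover. $\blacksquare$

### 5.3 Completing the Proofs

*Proof of Theorem 3.3.* Take $\omega$ from (5) and put $n=\lceil1920\log(4\sqrt m)/\omega^2\rceil$. Run Algorithm 1, apply Corollary 4.4 to $V_n$, and pass the list to Algorithm 2. Divide the failure probability among the polynomially many randomized steps. Lemma 4.2 and Corollary 4.4 supply the list that Lemma 5.3 requires. $\blacksquare$

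*Proof of Corollary 3.4.* Let $G=\{i:|b_i|\le\beta\}$, and let $s$ be as in the corollary. For $i\in G$ there is a tensor $p_i$ of order $\ell$ with $\|p_i\|\le1/s$, $p_i(w_i)=1$, and $p_i(w_j)=0$ for $j\ne i$.

Fix $k\le n$. By (2) and Fact 1.2, some $r\in\{0,1\}$ satisfies $|\lambda_{i,k+\ell+r}|\ge1/\mathrm{poly}(n,\ell,B,e^{\beta^2})$. The tensor $q=p_i\otimes w_i^{\otimes r}/\lambda_{i,k+\ell+r}$ then gives $T_{k+\ell+r}(\cdot,q)=w_i^{\otimes k}$ exactly. So $G$ is $(\ell,n,\gamma)$-visible for all $\gamma$ below an inverse polynomial threshold.

For $j\ne i$ and $\xi=\pm1$ we have $s\le\|w_i^{\otimes\ell}-(\xi w_j)^{\otimes\ell}\|\le\ell\|w_i-\xi w_j\|$. Hence Theorem 3.3 applies with $\Delta=s/\ell$. $\blacksquare$

## 6 Smoothed Analysis

We show that visibility can fail only if a single Hermite coefficient falls in a short interval.

**Lemma 6.1.** Let $M_\lambda=M_0+\lambda vv^\top$ with $M_0$ symmetric. Consider the set of $\lambda$ for which some unit vector $p$ has $|\langle p,v\rangle|\ge\gamma$ and $\|M_\lambda p\|\le\eta$. This set has diameter at most $2\eta/\gamma^2$.

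*Proof.* For two such values $\lambda,\lambda'$ with vectors $p,p'$,

$$(\lambda-\lambda')\langle p,v\rangle\langle p',v\rangle=\langle M_\lambda p,p'\rangle-\langle p,M_{\lambda'}p'\rangle.$$

The right side has magnitude at most $2\eta$. $\blacksquare$

**Lemma 6.2.** For each $i\in[m]$ and $k\le n$ there is an interval $I_{i,k}$ of length $2\sqrt{\Lambda\gamma}$, determined by $W$ and $(\lambda_{j,2k})_{j\ne i}$, with the following property. If $f$ is $B$-bounded and $\lambda_{i,2k}\notin I_{i,k}$ for all $i$ and $k$, then $[m]$ is $(0,n,\gamma)$-visible.

*Proof.* Put $v_j=w_j^{\otimes k}$ and view $T_{2k}$ as the matrix $M=\sum_j\lambda_{j,2k}v_jv_j^\top$. Suppose the condition of Definition 3.2 fails for $(i,k)$. Taking $r=k$, the vector $v_i$ has distance more than $\gamma$ from the compact convex set

$$\Big\{M\sum_jc_jv_j:\|c\|_1\le\gamma^{-5}\Big\}.$$

By separation, some unit vector $p$ satisfies

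$$\langle p,v_i\rangle>\gamma+\gamma^{-5}\max_j|\langle Mp,v_j\rangle|.$$

Thus $\langle p,v_i\rangle>\gamma$ and $\max_j|\langle Mp,v_j\rangle|\le\gamma^5$. Consequently

$$\|Mp\|^2=\sum_j\lambda_{j,2k}\langle v_j,p\rangle\langle v_j,Mp\rangle\le\Lambda\gamma^5.$$

Now apply Lemma 6.1 with $v=v_i$, $\lambda=\lambda_{i,2k}$ and $\eta=\sqrt{\Lambda\gamma^5}$. $\blacksquare$

We bound the probability of landing in an interval by a standard sublevel estimate, proved in Appendix A.

**Fact 6.3.** Let $F$ be $C^2$ on an interval, with $\max\{|F'|,|F''|\}\ge c$. Suppose $F''$ has at most $Z$ zeros or vanishes identically. Then the preimage of any interval of length $\eta\le c$ has measure at most $4(Z+1)\sqrt{\eta/c}$.

Apply this to $g_j$ on $[-\beta,\beta]$. Fact 1.2 bounds $\max\{|g_j'|,|g_j''|\}$ from below, and $g_j''$ has $j+2$ zeros. So for every interval $I$,

$$\big|\{t\in[-\beta,\beta]:g_j(t)\in I\}\big|\le\mathrm{poly}(j+1,e^{\beta^2})\sqrt{|I|}.\tag{7}$$

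For intervals longer than $c$, this follows from the trivial bound $2\beta$.

### 6.1 Perturbed Biases

*Proof of Theorem 3.1.* Put $\Delta=\delta\tau/(6m^2)$. The distance between units $i$ and $j$ is at least $\min_\pm|b_i\mp b_j|$. This is below $\Delta$ with probability at most $4\Delta/\tau$. So all units are $\Delta$-isolated except with probability $\delta/3$.

Take $n$ from Theorem 3.3, with threshold $\max\{\beta,\beta_0\}$. Conditioned on the other biases, the interval $I_{i,k}$ is fixed. By (2), (7) and $|a_i|\ge1/B$,

$$\Pr\big[|b_i|\le\beta,\ \lambda_{i,2k}\in I_{i,k}\big]\le\tau^{-1}\mathrm{poly}(n,B,e^{\beta^2})\,(\Lambda\gamma)^{1/4}.$$

Choose an inverse polynomial $\gamma\le1/(100n^2\Lambda)$ that makes this at most $\delta/(3mn)$. By Lemma 6.2, the probability that $\|b\|_\infty\le\beta$ and $[m]$ is not $(0,n,\gamma)$-visible is at most $\delta/3$. Apply Theorem 3.3 with $\ell=0$ and failure probability $\delta/3$. $\blacksquare$

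### 6.2 Perturbed Weights

*Proof of Corollary 3.5.* Write $\hat w_i=r_iw_i$ with $w_i$ a unit vector. The rescaled parameters are $(a_ir_i,w_i,b_i/r_i)$. When all $r_i\in[1/2,2]$, the network is $2B$-bounded and its biases have magnitude at most $2\beta$.

*Isolation.* Given $w_j$, fix a unit vector $e\perp w_j$. If $r_i\le2$ and $w_i$ is within $\Delta$ of $\pm w_j$, then $|\langle e,\hat w_i\rangle|\le2\Delta$. This has probability at most $2\Delta\sqrt d/\tau$. So an inverse polynomial $\Delta$ suffices.

*The law of $r_i$.* Condition on $W$ and on the other norms, which fixes $I_{i,k}$. The density of $r_i$ is proportional to $r^{d-1}\exp(-d(r-\mu)^2/(2\tau^2))$ for some $|\mu|\le1$. On $[1/2,2]$, its logarithmic derivative has magnitude at most $5d/\tau^2$. The density there is therefore $O(d/\tau^2)$.

*The coefficient as a function of $r_i$.* Let $j=2k-2$ and $g=g_j$. By (2),

$$\lambda_{i,2k}=\frac{a_iF(r_i)}{\sqrt{2k(2k-1)}},\qquad\text{where }F(r)=r\,g(b_i/r).$$

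With $t=b_i/r$, we have $F'=g(t)-tg'(t)$ and $F''=t^2g''(t)/r$. So $F''$ has at most $j+2$ zeros or vanishes identically. We claim that $\max\{|F'|,|F''|\}\ge1/\mathrm{poly}(k,e^{\beta^2})$ on $[1/2,2]$. Put $t_0=1/(4(j+2))$.

If $|t|\le t_0$, then $|g''|\le j+2$ gives $|F'-g(0)|\le1/(32(j+2))$. Since $g_{j+1}(0)=0$, Fact 1.2 gives $|g(0)|\ge1/(4\sqrt{j+1})$. The claim follows in this case.

If $|t|>t_0$, the differential equation for $g$ gives

$$(j+2)\,g(t)=F'-rF''/t^2,\qquad t\,g'(t)=g(t)-F'.$$

So $|g(t)|$ and $|g'(t)|$ are at most $\mathrm{poly}(k)\max\{|F'|,|F''|\}$. Fact 1.2 again gives the claim.

By Fact 6.3, the probability that $r_i\in[1/2,2]$ and $\lambda_{i,2k}\in I_{i,k}$ is at most $\mathrm{poly}(n,m,d,B,e^{\beta^2},1/\tau)\,\gamma^{1/4}$. We finish as in Section 6.1. $\blacksquare$

### 6.3 Perturbed Biases of Any Size

A unit with a large bias may be too weak to track and yet strong enough to disturb other units. We therefore use a second algorithm, whose analysis treats one unit at a time and allows all the others to be arbitrary.

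*Proof of Theorem 3.6.* Put $\beta=\beta_0$ and choose $\Delta$ as in Section 6.1. Take $\alpha$ and $\omega$ from (5). Let $n=2^L$ be the least power of two allowed by Corollary 4.4, so that $L=O(\log N)$. Set

$$D=(m+d)^2,\qquad\gamma=\frac1{2\sqrt n},\qquad\kappa=\frac\delta{20mL},\qquad\nu_l=N^{-Cl},$$

where $C$ is a large absolute constant.

*The process.* Start from $S_0=\mathbb R^d$. For $l=1,\dots,L$, put $k=2^l$. Let $M_l$ be the symmetric matrix of $T_{2k}$ restricted to $S_{l-1}\otimes S_{l-1}$, in the product basis. It has at most $D$ rows and rank at most $m$. Add independent uniform noise from $[-\nu_l,\nu_l]$ to each entry. Let $S_l$ be spanned by the $m$ leading left singular vectors of the result, or by all of them if there are fewer.

The basis vectors of $S_l$ are trains of rank at most $D^l$. If $\|b\|_\infty\le B$, Theorem 3.7 estimates all entries of $M_l$ to within $\kappa\nu_l/D^2$, with failure probability $\kappa$, in time $N^{O(\log N)}$. Because of the added noise, using these estimates changes the law of the whole process by at most $2L\kappa$ in total variation. It therefore suffices to analyze the process with exact entries.

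*Bad levels.* Fix $i$ with $|a_i|>5\alpha$, and condition on the other biases. Let $v_l$ be the projection of $w_i^{\otimes k}$ onto $S_{l-1}\otimes S_{l-1}$. Call level $l$ *bad* if $v_l$ has distance more than $\gamma$ from $S_l$.

Let $\epsilon_l$ be the distance from $w_i^{\otimes2^l}$ to $S_l$. At a level that is not bad, $\epsilon_l^2\le2\epsilon_{l-1}^2+\gamma^2$. So if no level is bad, then $\epsilon_L^2\le n\gamma^2=1/4$.

Suppose level $l$ is bad, and let $p$ be the normalized component of $v_l$ orthogonal to $S_l$. Then $\langle p,v_l\rangle>\gamma$. The noise has operator norm at most $D\nu_l$, so $\|M_lp\|\le2D\nu_l$, as in Lemma 4.2. Write $\lambda(b_i)=\lambda_{i,2k}$. By Lemma 6.1, $\lambda(b_i)$ lies in an interval $I(S_{l-1})$ of length $4D\nu_l/\gamma^2$ that is determined by $S_{l-1}$.

*Removing the dependence on $b_i$.* Put $h=\kappa\nu_{l-1}/(LD^2B)$, and let $\bar b$ be $b_i$ rounded down to a multiple of $h$. By (1), every $\lambda_{i,r}$ is $B$-Lipschitz in $b_i$. Given the same history, replacing $b_i$ by $\bar b$ moves each matrix entry by at most $Bh$. The noise before level $l$ has half-width at least $\nu_{l-1}$. We can therefore couple $S_{l-1}$ with the subspace $\bar S$ produced from $\bar b$ so that they differ with probability at most $\kappa$. The conditional law of $\bar S$ given $b_i$ depends only on $\bar b$.

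By (2), $\lambda'=-a_ig_{2k-1}/\sqrt{2k}$. By (7), there is $c=1/\mathrm{poly}(N)$, independent of $C$, such that

$$\Pr\big[|b_i|\le\beta,\ |\lambda'(b_i)|<c\big]\le\kappa.$$

The function $\lambda$ has at most $2n$ monotone pieces. So for a fixed interval $I$, the set where $|\lambda'|\ge c$ and $\lambda\in I$ has measure at most $2n|I|/c$. At most $4\beta/h$ values of $\bar b$ arise from $|b_i|\le\beta$. Summing over them,

$$\Pr\big[|b_i|\le\beta,\ |\lambda'(b_i)|\ge c,\ \lambda(b_i)\in I(\bar S)\big]\le\frac{4\beta}h\cdot\frac{2n}{c\tau}\cdot\frac{4D\nu_l}{\gamma^2}\le\mathrm{poly}(N)\,\frac{\nu_l}{\nu_{l-1}}.$$

This is at most $\kappa$ once $C$ is large enough. Hence the probability that $|b_i|\le\beta$ and level $l$ is bad is at most $3\kappa$.

Take a union bound over $i$ and $l$. Except with probability $3\delta/20$, the tensor $w_i^{\otimes n}$ is within $1/2$ of $S_L$ for every $i$ with $|a_i|>5\alpha$ and $|b_i|\le\beta$. Now apply Corollary 4.4 and Lemma 5.3, with total failure probability $\delta/3$. Adding the probabilities lost to isolation and to estimating the entries gives less than $\delta$. $\blacksquare$

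## 7 Conclusion

We replaced the conditioning hypothesis of [ATV21] by a weaker condition. For biases of moderate size, a small perturbation of the biases ensures this condition for every weight matrix. Our polynomial exponents are large, and the failure probability over the perturbation enters polynomially. The main question we leave open is whether Theorem 3.6 holds in polynomial time, which would cover perturbed biases of every magnitude.

## A Proofs of the Auxiliary Facts

*Proof of Fact 1.2.* The Christoffel–Darboux identity reads

$$\sum_{i=0}^jh_i(t)^2=(j+1)\big(h_j(t)^2+h_{j+1}(t)^2\big)-\sqrt{j+1}\;t\,h_j(t)h_{j+1}(t).$$

The left side is at least $h_0^2=1$. The right side is at most $(j+1)(2+|t|)\max\{h_j(t)^2,h_{j+1}(t)^2\}$. $\blacksquare$

*Proof of Fact 1.3.* For $k=1,\dots,n-1$, delete the singular values below $\zeta$ from the $k$-th unfolding of the current tensor. This does not increase the norm, and it leaves that unfolding with rank at most $\zeta^{-2}$. It changes the unfolding by at most $\zeta$ in operator norm, so it changes the value at any unit $w$ by at most $\zeta$.

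The deletion can be carried out by a linear map on the first $k$ modes, and equally by a linear map on the last $n-k$ modes. It therefore increases the rank of no unfolding. At the end all unfoldings have rank at most $\zeta^{-2}$, and the procedure of [Ose11] yields a train of that rank. $\blacksquare$

*Proof of Fact 6.3.* Put $s=\sqrt{c\eta}\le c$. Split the domain into at most $Z+1$ intervals on which $F'$ is monotone, and consider one of them. The points with $|F'|<s$ form a subinterval on which $|F''|\ge c$. Its length is at most $2s/c$. On each of the at most two remaining subintervals, $F$ is monotone with $|F'|\ge s$, so the preimage there has measure at most $\eta/s$. The total is at most $2s/c+2\eta/s=4\sqrt{\eta/c}$. $\blacksquare$
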